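# Optimal Back Button Strategies for General Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The user of a Markov chain may, at each step, go forward, go "back", or wait. Feuerverger and Rosenthal showed how these choices can produce a prescribed positive limiting distribution on a finite state space, and for certain random walks under a tail condition. We show that for every Markov chain on a general state space, a distribution can be produced if and only if it gives no mass to unreachable sets. For irreducible chains, and for all chains with transition densities, we also find exactly which frequencies of forward and back steps can accompany it. In the irreducible case an algorithm, BACKFLOW, achieves the target with the least possible amount of waiting.

## 1. Introduction.

In the model of Web browsing due to Fagin et al. (2001), a user follows a Markov chain $P$ but may retrace her steps with a back button. Feuerverger and Rosenthal (2002) also allow her to wait, and ask whether she can then make her long-run occupation frequencies equal to a given distribution $\pi$. Their BACKMET algorithm performs one Metropolis-Hastings update in every $k$ steps. Their main result (Theorem 7 there) states that it succeeds for large $k$ when the state space is finite, the chain is irreducible, and $\pi$ is everywhere positive.

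The journal version (Feuerverger and Rosenthal, 2004) treats infinite state spaces too. There, success is tied to convolution equations and to conditions on the tails of $\pi$. The 2002 paper closes with three questions. They concern targets which are not bounded away from zero, infinite chains which are not random walks, and the large amount of time that BACKMET spends standing still. We know of no later work which settles them. (The "rewinding" chains of Azarmehr et al., 2026, are related, but the goal there is to identify a hidden initial state.)

Here we answer all three questions. We prove (Theorem 10 and Corollary 11) the following, on any countably generated state space.

- For an arbitrary chain, $\pi$ can be achieved almost surely if and only if every set of positive $\pi$-measure can be reached from the starting point. No positivity, tail, recurrence or irreducibility condition is needed.
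- Suppose these sets can be reached from every point. Then $\pi$ can be achieved with a fraction $u$ of forward steps and a fraction $v$ of back steps if and only if a certain linear system, (2) and (3) below, has a solution. Every such pair $(u,v)$, including the most efficient, is achieved by our BACKFLOW algorithm. Like BACKMET, it only ever undoes the step it has just taken. Its distribution at time $n$ also converges to $\pi$ in total variation.
- The same system describes what is achievable in expectation for every chain. With one more linear constraint, it describes what is achievable almost surely for every chain with transition densities, irreducible or not.

For the Web user, this means that a linear program gives the largest fraction of her time that she can spend moving while still dividing her attention according to $\pi$. Even with three pages, this can exceed the fraction for BACKMET by an arbitrarily large factor.

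Several of our ingredients come from earlier work. Fagin et al. (2001) already distinguish forward steps which are later revoked from those which are not. Linear descriptions of long-run frequencies are standard for Markov decision processes; see Altman and Shwartz (1991) and Krass and Vrieze (2002). For finite decision processes, so is the device of perturbing a solution to make it irreducible and then removing the perturbation slowly; see Mannor and Tsitsiklis (2005) and Brázdil et al. (2014). Acceptance rules based on circulations, in place of detailed balance, appear in Bierkens (2016).

In our problem the history stack is unbounded. Also, on a general state space the chain may be transient, so it is not clear that any irreducible perturbation with a stationary distribution exists. We construct one (Lemma 5) by applying the Metropolis-Hastings rule, in the form given by Tierney (1998), to whole paths.

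## 2. Formal Definitions.

Let $P$ be a Markov kernel on a space $\mathcal X$ with a countably generated $\sigma$-algebra. Fix a starting point $x_0$ and a target probability measure $\pi$. All sets and functions are measurable. For a measure $\mu$ we write $|\mu|$ for its total mass, $(\mu\otimes P)(dx,dy)=\mu(dx)P(x,dy)$, and $\mu P$ for the second marginal of $\mu\otimes P$. We write $\mu\sim\nu$ if $\mu\ll\nu$ and $\nu\ll\mu$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

The *history stack* at time $n$ is $\langle s_{n,0},\ldots,s_{n,\ell_n}\rangle$. It starts as $\langle x_0\rangle$, and its top entry is the *position* $X_n$. A *strategy* uses the past, and any extra randomisation, to select one of three steps:

(i) *wait*, leaving the stack unchanged;

(ii) go *back*, deleting the top entry (allowed if $\ell_n\ge1$);

(iii) go *forward*, appending a fresh draw from $P(X_n,\cdot)$.

Let $N_n^+$ and $N_n^-$ count the forward and back steps among the first $n$, so that $\ell_n=N_n^+-N_n^-$. A strategy *achieves $(\pi,u,v)$ almost surely* if for each set $A$, with probability 1,

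$$\frac1n\sum_{i=1}^n \mathbf 1_A(X_i)\to\pi(A),\qquad \frac{N_n^+}{n}\to u,\qquad \frac{N_n^-}{n}\to v. \tag{1}$$

It does so *in mean* if the expectations in (1) converge to these limits, which is a weaker requirement. We call $(u,v)$ the *rates*; the fraction of time spent waiting is $1-u-v$. "Achieving $\pi$" refers to the first limit alone.

To describe reachability, put

$$U=\sum_{j\ge0}2^{-j-1}P^j,\qquad C=C(\pi)=\{x:\ \pi\ll U(x,\cdot)\}.$$

Thus $C=\mathcal X$ says that the chain is $\pi$-irreducible in the usual sense. For any finite measure $\nu$, the density of its absolutely continuous part with respect to $U(x,\cdot)$ can be chosen jointly measurable, as a martingale limit along finite partitions. In particular $C$ is measurable.

A set $B$ is *absorbing* if $P(x,B)=1$ for all $x\in B$. Since $U\ge\frac12PU$, the set $\{x:U(x,A)=0\}$ is absorbing for every $A$, and it is disjoint from $A$. The same inequality shows that $P(x,C)>0$ implies $x\in C$. Hence $C^c$ is absorbing.

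We say that $P$ *has densities* if there is a $\sigma$-finite measure $\lambda$ with $P(x,\cdot)\ll\lambda$ for all $x$. This always holds if $\mathcal X$ is countable.

Finally, a *flow* is a triple $F=(a,c,h)$ of finite non-negative measures, with $a,h$ on $\mathcal X$ and $c$ on $\mathcal X^2$, such that

$$c\le a\otimes P,\qquad\text{and the two marginals of $c$ equal the same measure $\bar c$.} \tag{2}$$

Its occupation measure and rates are

$$\pi_F=aP+(a-\bar c)+h,\qquad u_F=|a|,\qquad v_F=|a|-|c|. \tag{3}$$

Informally, $a$ records where forward steps begin, $c$ records the forward steps which are never undone, and $h$ records waiting. The three terms of $\pi_F$ count arrivals by forward steps, by back steps, and by waiting.

We call $F$ a *unit flow* if $|\pi_F|=1$, and a *flow for $\pi$* if $\pi_F=\pi$. Non-negative combinations of flows are flows. Since $\bar c\le a$ and $\bar c\le aP$, we always have

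$$a+h\le\pi_F,\qquad aP\le\pi_F. \tag{4}$$

## 3. The BACKFLOW Algorithm.

A *rule* is a pair of functions $q:\mathcal X\to[0,1]$ and $\alpha:\mathcal X^2\to[0,1]$. A user following it is either *settled* at a point $x$, or in a *pending* state $(x,y)$. She moves as follows.

(a) If settled at $x$, she waits with probability $1-q(x)$. Otherwise she goes forward, to $y$ say. She then becomes settled at $y$ with probability $\alpha(x,y)$, and enters the pending state $(x,y)$ otherwise.

(b) From the pending state $(x,y)$ she goes back, and is again settled at $x$.

This defines a Markov chain $\{Z_n\}$ on the disjoint union $\mathcal E=\mathcal X\sqcup\mathcal X^2$. The position in state $x$ is $x$, and in state $(x,y)$ it is $y$. We set $q=0$ on pending states.

A rule *belongs to* the flow $F$ if $q=da/d(a+h)$ and $\alpha=dc/d(a\otimes P)$. Let $m_F$ be the measure on $\mathcal E$ which equals $a+h$ on $\mathcal X$ and $a\otimes P-c$ on $\mathcal X^2$.

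**Proposition 1.** *If $F$ is a unit flow, then $m_F$ is a stationary distribution for every rule belonging to $F$. Under $m_F$ the position has law $\pi_F$, and the next step is forward with probability $u_F$ and back with probability $v_F$.*

**Proof.** Take one step from $m_F$. The settled states receive $h$ from waiting, $\bar c$ from accepted forward steps, and $a-\bar c$ from back steps, for a total of $a+h$. The pending states receive $a\otimes P-c$. So $m_F$ is stationary. Its image under the position map is $a+h+aP-\bar c=\pi_F$. Finally, $\int q\,dm_F=|a|$ and $m_F(\mathcal X^2)=|a|-|c|$. ∎

Stationarity does not imply convergence, as the flow $(0,0,\pi)$ shows. We call a flow *connected* if $a\neq0$ and

$$a(C^c)=0,\qquad h\sim a,\qquad c\sim(a\otimes P)|_{C\times C},\qquad a\ll U(x,\cdot)\ \text{ for all }x\in C. \tag{5}$$

A connected flow need not be a flow for $\pi$. Write $\mathcal E_C=C\sqcup(C\times\mathcal X)$.

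We shall use the following standard theorem (Roberts and Rosenthal, 2004, Theorem 4). If a chain on a countably generated space is $\phi$-irreducible and aperiodic, with stationary distribution $m$, then its law converges to $m$ in total variation from $m$-almost every initial state.

**Lemma 2.** *Every connected unit flow $F$ has a rule under which $\mathcal E_C$ is never left, and whose kernel $T$ satisfies $\|T^n(z,\cdot)-m_F\|\to0$ for every $z\in\mathcal E_C$.*

**Proof.** By (5) we may choose versions with $0<q<1$ on $C$, with $\alpha>0$ on $C\times C$, and with $\alpha=0$ elsewhere. Then $\mathcal E_C$ is never left.

Let $x\in C$, and let $A\subseteq C$ have $a(A)>0$. Then $P^n(x,A)>0$ for some $n\geq 0$. Since $C^c$ is absorbing, almost every $P$-path from $x$ into $A$ stays in $C$, so the product of the factors $q\alpha$ along it is positive. Waiting also has positive probability, and pending states lead at once to settled ones. Hence the chain on $\mathcal E_C$ is $a$-irreducible. It is aperiodic, since any cyclic decomposition would contain a settled state, and such a state can stay put. Therefore convergence holds from every settled state in $C$ outside some $a$-null set $S\subseteq C$.

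We now remove this exception. By (5), $(aP)|_C\sim\bar c\le a$. Since $C^c$ is absorbing, induction gives $(aU)|_C\ll a$. Thus $S'=\{x\in C:U(x,S)>0\}$ is $a$-null, and it contains $S$. Put $C_0=C\setminus S'$. For $x\in C_0$ we have $P(x,S')=0$, so the chain started in $C_0$ is unaffected by changes to the rule on $S'$.

Let $j(x)=\inf\{j\ge0:P^j(x,C_0)>0\}$. This is finite on $C$, because $a(C_0)>0$, and it is infinite off $C$. For $x\in S'$, redefine

$$q(x)=1,\qquad \alpha(x,y)=\mathbf 1\{j(y)<j(x)\}.$$

The rule still belongs to $F$, since $S'$ is $(a+h)$-null. Each attempt from $x\in S'$ is accepted with the same positive probability, and acceptance reduces $j$. So from any state of $\mathcal E_C$ the chain settles in $C_0$ after an almost surely finite time. The strong Markov property and dominated convergence finish the proof. ∎

We can now define BACKFLOW. Suppose $x_0\in C$. The inputs are a flow $F=(a,c,h)$ for $\pi$, and a connected unit flow $F^\circ=(a^\circ,c^\circ,h^\circ)$ with $a+h\ll a^\circ$. Put

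$$F_k=(1-2^{-k})F+2^{-k}F^\circ,\qquad k\ge1.$$

Both marginals of $c$ are at most $a$, so $c$ lives on $C\times C$ and $c\ll c^\circ$. Hence each $F_k$ is connected.

**BACKFLOW.** Start settled at $x_0$. During *stage $k$*, which consists of steps $t_{k-1}+1,\ldots,t_k$, follow the rule given by Lemma 2 for $F_k$.

The times $0=t_0<t_1<\cdots$ are deterministic. They must work for all sets $A$ in (1), so we need an ergodic estimate which is uniform over test functions.

**Lemma 3.** *Let $T$ and $m=m_F$ be as in Lemma 2, and let $\delta>0$. There is an integer $L$ such that, for every $g:\mathcal E_C\to[0,1]$, the stationary chain satisfies*

$$\mathbf P_m\Big(\,\Big|\sum_{i<n}g(Z_i)-n\,m(g)\Big|\le\delta n+L\ \text{ for all }n\Big)\ge1-\delta .$$

**Proof.** Let $\beta_j=\int\|T^j(z,\cdot)-m\|\,m(dz)$, which tends to 0. We have $|\mathrm{Cov}(g(Z_0),g(Z_j))|\le\beta_j$. Choose $L$ with $\frac2L\sum_{j<L}\beta_j\le\delta^4$.

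Split time into blocks of length $L$, and let $\xi_j$ be the absolute difference between $m(g)$ and the average of $g$ over block $j$. The sequence $\{\xi_j\}$ is stationary, and $\mathbf E\xi_j\le(\mathbf E\xi_j^2)^{1/2}\le\delta^2$. By the maximal ergodic inequality,

$$\mathbf P\Big(\sup_J \frac1J\sum_{j=1}^J\xi_j>\delta\Big)\le\frac{\mathbf E\xi_1}{\delta}\le\delta.$$

Off this event, the complete blocks before time $n$ contribute an error of at most $\delta n$, and the incomplete block at most $L$. ∎

Write $m_k=m_{F_k}$, and let $L_k$ be given by Lemma 3 for $F_k$ with $\delta=2^{-k}$. By Lemma 2 we can choose the $t_k$ successively so that

$$t_k-t_{k-1}\ge k(L_1+\cdots+L_{k+1}),\qquad \|\mathcal L(Z_{t_k})-m_k\|\le2^{-k}, \tag{6}$$

where $\mathcal L$ denotes the law.

**Proposition 4.** *With the schedule (6), BACKFLOW achieves $(\pi,u_F,v_F)$ almost surely, and $\|\mathcal L(X_n)-\pi\|\to0$.*

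**Proof.** The map $F\mapsto m_F$ is linear, so $\|m_k-m_{k-1}\|\le2^{-k}$ and $\|m_k-m_F\|\le2^{-k}$. For $k\ge2$, the law at the start of stage $k$ is therefore within $3\cdot2^{-k}$ of $m_k$. It remains so throughout the stage, since $m_k$ is stationary there. Thus $\|\mathcal L(Z_n)-m_F\|\to0$, which gives the second claim.

Next let $g_k:\mathcal E_C\to[0,1]$ satisfy $m_k(g_k)\to\gamma$. For $k\geq2$, the bound of Lemma 3 for $g_k$ fails somewhere within stage $k$ with probability at most $4\cdot2^{-k}$. By Borel-Cantelli, it almost surely fails in only finitely many stages. Let $k(i)$ be the stage containing step $i+1$. Then for $t_{k-1}<n\le t_k$,

$$\Big|\sum_{i<n}\big[g_{k(i)}(Z_i)-m_{k(i)}(g_{k(i)})\big]\Big|\le O(1)+\sum_{i<n}2^{-k(i)}+(L_1+\cdots+L_k).$$

The last term is at most $n/(k-1)$ by (6), so the right side is $o(n)$. Hence $\frac1n\sum_{i<n}g_{k(i)}(Z_i)\to\gamma$ almost surely.

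Taking $g_k$ to be the indicator that the position is in $A$ gives the first limit in (1). The indicator of the pending states gives the third. For the second, take $g_k=q_k$, the forward probability in stage $k$. The difference $N_n^+-\sum_{i<n}q_{k(i)}(Z_i)$ is a martingale with bounded increments, and so is almost surely $o(n)$. ∎

**Remark.** If $F$ is itself connected, we may take $F^\circ=F$ and use one rule in all stages. No schedule is then needed.

It remains to supply the flow $F^\circ$, and we turn to this now.

## 4. How to Find a Connected Flow.

We need a measure $c^\circ$ with equal marginals which charges every possible transition within $C$. The Metropolis-Hastings rule gives equal marginals, but it discards all transitions which cannot be reversed in one step. We therefore apply it to the endpoints of a path of random length, and then count the transitions along the accepted paths. The weight $s$ below will be needed only for Theorem 12.

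**Lemma 5.** *Let $\mu\ll\pi$ be a non-zero finite measure with $\mu(C^c)=0$, and let $s:\mathcal X\to(0,1]$. Put*

$$R(x,dy)=s(x)P(x,dy)\mathbf 1_C(y),\qquad V=\sum_{n\ge0}2^{-n-1}R^n,\qquad \psi=\mu V.$$

*Then there is a measure $c^\circ$ such that $(s\psi,c^\circ,h^\circ)$ is a connected flow for every finite $h^\circ\sim\psi$.*

**Proof.** Let $x\in C$. Since $s>0$ and $C^c$ is absorbing, $V(x,\cdot)\sim U(x,\cdot)|_C$. Hence

$$\mu\ll V(x,\cdot),\qquad x\in C. \tag{7}$$

Also $\psi$ lives on $C$, and $\psi\le\mu U\ll U^2(x,\cdot)\sim U(x,\cdot)$. The restriction of $(s\psi)\otimes P$ to $C\times C$ is $\psi\otimes R$. So it suffices to find $c^\circ$ with equal marginals such that $c^\circ\le\psi\otimes R$ and $c^\circ\sim\psi\otimes R$.

Let $\Gamma=\mu\otimes V$, and let $\Gamma'$ be its image under exchange of the coordinates. Their minimum $\Gamma\wedge\Gamma'$ is a symmetric measure. Set

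$$w=\frac{d(\Gamma\wedge\Gamma')}{d\Gamma}\in[0,1].$$

By (7), $\mu\times\mu\ll\Gamma$, and by symmetry $\mu\times\mu\ll\Gamma'$. A null set of $\Gamma\wedge\Gamma'$ is the union of a $\Gamma$-null set and a $\Gamma'$-null set. Thus $w>0$ almost everywhere for $\mu\times\mu$. Using (7) again, for $\mu$-almost every $x$ and *every* $y\in C$,

$$0<\hat w(x,y):=\int V(y,dz)\,w(x,z)\le1. \tag{8}$$

Let $\Lambda_n=\mu(dy_0)R(y_0,dy_1)\cdots R(y_{n-1},dy_n)$, and define

$$c^\circ(D)=\sum_{n\ge0}2^{-n-1}\int w(y_0,y_n)\sum_{i=1}^n\mathbf 1_D(y_{i-1},y_i)\,d\Lambda_n .$$

This measure is finite, since $\sum_n n2^{-n-1}=1$. The inner sums telescope to give

$$c^\circ(\mathcal X\times A)-c^\circ(A\times\mathcal X)=\int\big(\mathbf 1_A(z)-\mathbf 1_A(x)\big)\,(\Gamma\wedge\Gamma')(dx,dz)=0,$$

so the marginals agree. Finally, summing first over $n\ge i$ gives

$$c^\circ(D)=\sum_{i\ge1}2^{-i}\int \mathbf 1_D(y_{i-1},y_i)\,\hat w(y_0,y_i)\,d\Lambda_i .$$

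With $\hat w$ replaced by 1, the right side is $(\psi\otimes R)(D)$. By (8), then, $c^\circ\le\psi\otimes R$, and the two measures have the same null sets. ∎

**Proposition 6.** *Let $x_0\in C$, and let $F$ be a flow for $\pi$ with $(a+h)(C^c)=0$. Then BACKFLOW, for a suitable $F^\circ$, achieves $(\pi,u_F,v_F)$ almost surely, and $\|\mathcal L(X_n)-\pi\|\to0$.*

**Proof.** The measure $\mu=a+h$ is non-zero by (3), and is at most $\pi$ by (4). Apply Lemma 5 with $s=1$ and $h^\circ=\psi$, and scale the result to a unit flow $F^\circ$. Since $\psi\ge\mu/2$, we have $a+h\ll a^\circ$. Now use Proposition 4. ∎

## 5. Going Back Many Steps.

If $\pi$ charges $C^c$, the user must visit states from which forward steps cannot reach all of the target. She can leave them by pressing the back button repeatedly. Throughout this section, $J$ denotes a fresh random variable with $\mathbf P(J=j)=2^{-j-1}$ for $j\ge0$. Going forward $J$ steps from $x$ produces a position with law $U(x,\cdot)$.

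For convergence in mean, it is enough to reach stationarity once, by rejection sampling.

**Proposition 7.** *If $x_0\in C$ and $F$ is any flow for $\pi$, then $(\pi,u_F,v_F)$ can be achieved in mean.*

**Proof.** A *trial* goes forward $J$ steps from $x_0$, to $x$ say, and tosses a fair coin. On heads its output is the settled state $x$. On tails it goes forward once more, to $y$, and outputs the pending state $(x,y)$. By (4), $a+h\ll U(x_0,\cdot)$. So $m_F$ has a density $r$ with respect to the law of the output.

Choose $j\ge1$ with probability $m_F\{j-1<r\le j\}$. Then perform trials, accepting the output $z$ with probability $j^{-1}r(z)\mathbf 1\{j-1<r(z)\le j\}$, and going back to the initial stack after each rejection. Acceptance occurs at an almost surely finite time $\tau$. Given $j$, the accepted state has law $m_F$ conditioned on $\{j-1<r\le j\}$. Its unconditional law is therefore $m_F$.

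From time $\tau$ on, follow a rule belonging to $F$. By Proposition 1, the three counts in (1), taken over steps $\tau+1,\ldots,\tau+n$, have means $n\pi(A)$, $nu_F$ and $nv_F$. They differ from the counts over steps $1,\ldots,n$ by at most $\min(\tau,n)$, whose mean is $o(n)$. ∎

For almost sure convergence we interrupt BACKFLOW with excursions which leave the stack as they found it.

**Proposition 8.** *If $x_0\in C$ and $F$ is a flow for $\pi$ with $\bar c(C^c)=0$, then $(\pi,u_F,v_F)$ can be achieved almost surely.*

**Proof.** Since $c$ lives on $C\times C$, both $(a|_C,c,h|_C)$ and $(a|_{C^c},0,h|_{C^c})$ are flows. Write them as $\theta F'$ and $(1-\theta)F''$, where $F'$ and $F''$ are unit flows and $0\le\theta\le1$. If $\theta=1$, Proposition 6 applies. So assume $\theta<1$, and write $F''=(a'',0,h'')$.

The measure $\nu=2a''+h''$ is a probability measure with $\nu\ll\pi$. Let $p=d(2a'')/d\nu$, and for $x\in C$ let $r(x,\cdot)=d\nu/dU(x,\cdot)$. A *double step* at $y$ is a forward step followed by a back step with probability $p(y)$, and two waits otherwise. An *excursion of size $K\geq1$* from $x\in C$ has three parts:

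1. go forward $J$ steps, to $Y$ say;
2. perform $\lfloor K\min(r(x,Y),K)\rfloor$ double steps;
3. go back $J$ steps.

Let $W$ be one of four counts for the excursion: visits to $A$, forward steps, back steps, or all steps. Let $\gamma''$ be respectively $\pi_{F''}(A)$, $u_{F''}$, $v_{F''}$ or 1. If $g(y)\in[0,2]$ is the mean contribution of a double step at $y$, then $\int g\,d\nu=2\gamma''$ by (3). The travel contributes at most $2\mathbf EJ=2$ to the mean, and the rounding at most 2. Hence

$$|\mathbf EW-2K\gamma''|\le2K\,e_K(x)+4,\qquad e_K(x):=\int(r(x,y)-K)^+\,U(x,dy).$$

Here $e_K(x)\downarrow0$ as $K\to\infty$, for each $x\in C$. Also $W\le2J+2K^2$, so $\mathbf EW^2=O(K^4)$ uniformly in $x$.

Give the $i$th excursion size $K_i=i^{1/4}$, and put $b_i=2(K_1+\cdots+K_i)$, which is of order $i^{5/4}$. Suppose all excursions start in a set $G\subseteq C$ on which $e_K\to0$ uniformly. Then the count $W_i$ has conditional mean $2K_i(\gamma''+o(1))$ given the past. Since $\sum_iK_i^4/b_i^2<\infty$, the $L^2$ martingale convergence theorem and Kronecker's lemma give

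$$(W_1+\cdots+W_i)/b_i\to\gamma''\quad\text{almost surely.} \tag{9}$$

If $\theta=0$, perform the excursions one after another from $x_0$, so that (9) holds, and set $\tau_i=0$.

If $\theta>0$, then $\pi_{F'}\ll\pi$, so $C(\pi_{F'})\supseteq C$. Proposition 6, with target $\pi_{F'}$, gives a strategy achieving $(\pi_{F'},u_{F'},v_{F'})$ almost surely. Call it the main process. Since $\pi_{F'}(C)>0$ by (4), Egorov's theorem provides a set $G$ as above with $\pi_{F'}(G)>0$. On the clock of the main process, let $\tau_i$ be the first time from $\theta b_i/(1-\theta)$ onwards at which its position is in $G$. Pause it at that time to perform excursion $i$, taking excursions in order if several $\tau_i$ coincide. Each excursion restores the stack, so the law of the main process is unchanged. Its visits to $G$ have a positive limiting frequency, and therefore $\tau_i/b_i\to\theta/(1-\theta)$ almost surely.

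In both cases, (9) shows that excursion $i$ ends at a time $n_i=(1+o(1))\,b_i/(1-\theta)$. Let $\gamma'$ be the limiting frequency of the chosen count in the main process (or 0 if $\theta=0$). The total count at time $n_i$ is

$$\gamma'\tau_i+\gamma''b_i+o(b_i)=\big(\theta\gamma'+(1-\theta)\gamma''\big)n_i+o(n_i).$$

The counts are monotone in time and $n_{i+1}/n_i\to1$, so the same limit holds along all $n$. Since (3) is linear in $F$, this is (1). ∎

## 6. Why a Flow Must Exist.

We now show that no strategy, however it uses its memory and its stack, can do more than the flows allow.

We need one compactness fact. *If finite measures $\rho_n$ converge on every set to a finite measure, and $0\le\sigma_n\le\rho_n$, then a subsequence of $\{\sigma_n\}$ converges on every set to a measure.* Indeed, by the Vitali-Hahn-Saks theorem, the densities of the $\rho_n$ with respect to $\sum_n2^{-n}\rho_n$ are uniformly integrable. Hence so are those of the $\sigma_n$, and the Dunford-Pettis theorem gives a weakly convergent subsequence in $L^1$. Recall also that setwise convergence implies convergence of the integrals of bounded functions.

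**Proposition 9.** *Suppose a strategy achieves $\pi$ in mean. Then $x_0\in C$, and every limit point $(u,v)$ of $(\mathbf EN_n^+/n,\ \mathbf EN_n^-/n)$ equals $(u_F,v_F)$ for some flow $F$ for $\pi$. If the strategy achieves $(\pi,u,v)$ almost surely, and $P$ has densities, then $F$ can be taken with $\bar c(C^c)=0$.*

**Proof.** If $U(x_0,A)=0$, then $x_0$ lies in the absorbing set $\{x:U(x,A)=0\}$. Almost surely all stack entries remain in this set, which is disjoint from $A$. So $\pi(A)=0$, and thus $x_0\in C$.

Let $\pi_n=\frac1n\sum_{i=1}^n\mathcal L(X_i)$, and define

$$a_n(A)=\frac1n\sum_{i=1}^n\mathbf P(X_{i-1}\in A,\ \text{step $i$ is forward}),$$

$$h_n(A)=\frac1n\sum_{i=1}^n\mathbf P(X_{i-1}\in A,\ \text{step $i$ is a wait}),$$

$$c_n(D)=\frac1n\,\mathbf E\sum_{j=1}^{\ell_n}\mathbf 1_D(s_{n,j-1},s_{n,j}).$$

Each forward step creates a pair of adjacent stack entries, and the pairs created by time $n$ have mean counting measure $n\,a_n\otimes P$. Each such pair either is still on the stack, or was removed by exactly one back step, which landed on its first coordinate. Writing $c_n^{(1)}$ and $c_n^{(2)}$ for the marginals of $c_n$, we obtain

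$$c_n\le a_n\otimes P,\qquad \pi_n=a_nP+(a_n-c_n^{(1)})+h_n,\qquad c_n^{(2)}-c_n^{(1)}=\frac{\mathcal L(X_n)-\delta_{x_0}}n. \tag{10}$$

The last identity comes from telescoping along the stack. Also $|a_n|=\mathbf EN_n^+/n$ and $|a_n|-|c_n|=\mathbf EN_n^-/n$.

Start with a subsequence along which these two numbers tend to $u$ and $v$. Since $a_n+h_n\le\pi_n+\delta_{x_0}/n$, we may pass to a further subsequence along which $a_n\to a$ and $h_n\to h$ setwise. Then $a_n\otimes P\to a\otimes P$ setwise, so we may also assume $c_n\to c$ setwise. Taking limits in (10) shows that $(a,c,h)$ is a flow for $\pi$ with rates $(u,v)$.

Now suppose that (1) holds almost surely. We claim that

$$\bar c(B)=0\quad\text{for every absorbing set $B$ with }\pi(B)<1. \tag{11}$$

Let $d_n=\min_{i\ge n}\ell_i$. Since $\ell_n/n\to u-v$, we have $\ell_n-d_n=o(n)$ almost surely. The entries $s_{n,j}$ with $j\le d_n$ are never removed. If one of them were in $B$, then almost surely all positions after time $n$ would be in $B$. The limiting frequency of $B$ would be 1, and this has probability zero. So almost surely at most $\ell_n-d_n$ entries of the stack lie in $B$. Bounded convergence gives $c_n^{(2)}(B)\to0$, which proves (11).

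Finally, let $P$ have densities with respect to $\lambda$. Then $\bar c\le aP\ll\lambda$; put $D=\{d\bar c/d\lambda>0\}$. Since $c(\mathcal X\times D^c)=0$ and $c\le a\otimes P$, we have $P(x,D)>0$ for $\bar c$-almost every $x$.

Suppose such an $x$ is not in $C$. Choose $A$ with $\pi(A)>0$ and $U(x,A)=0$. The absorbing set $B=\{y:U(y,A)=0\}$ contains $x$ and has $\pi(B)<1$. But $P(x,B\cap D)=P(x,D)>0$, so $\lambda(B\cap D)>0$, and hence $\bar c(B)>0$. This contradicts (11). Therefore $\bar c(C^c)=0$. ∎

## 7. The Achievable Targets and Rates.

Putting the last three sections together gives our main result.

**Theorem 10.** *Let $P$ be any Markov kernel on a countably generated state space, let $x_0$ be any starting point, and let $\pi$ be any probability measure. Put $C=\{x:\pi\ll U(x,\cdot)\}$.*

*(a) The triple $(\pi,u,v)$ can be achieved in mean if and only if $x_0\in C$ and there is a flow for $\pi$ with rates $(u,v)$.*

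*(b) It can be achieved almost surely if $x_0\in C$ and there is such a flow with $\bar c(C^c)=0$. If $P$ has densities, and in particular if $\mathcal X$ is countable, this condition is also necessary.*

*(c) Suppose $x_0\in C$ and $\pi(C)=1$, as holds whenever the chain is $\pi$-irreducible. Then $(\pi,u,v)$ can be achieved almost surely if and only if there is a flow for $\pi$ with rates $(u,v)$. In that case BACKFLOW achieves it, every back step immediately follows a forward step, and $\|\mathcal L(X_n)-\pi\|\to0$.*

**Proof.** Part (a) follows from Propositions 7 and 9, and part (b) from Propositions 8 and 9. In part (c), necessity follows from (a). For sufficiency, (4) shows that every flow for $\pi$ has $(a+h)(C^c)=0$, so Proposition 6 applies. ∎

We can now read off which targets are possible, and how efficiently.

**Corollary 11.** *For an arbitrary chain, $\pi$ can be achieved almost surely if and only if $\pi\ll U(x_0,\cdot)$.*

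*Under the hypotheses of Theorem 10(c), the achievable rates form a compact convex set. Hence BACKFLOW can be run so that no strategy achieving $\pi$ has a smaller limiting expected fraction of waits, even along a subsequence. Waiting can be reduced to frequency zero if and only if $\pi=aP+a-\bar c$ for some $a,c$ satisfying (2). The largest achievable forward rate $u^*$ satisfies*

$$\kappa/2\le u^*\le\kappa,\qquad\text{where }\ \kappa=\sup\{|\rho|:\ 0\le\rho\le\pi,\ \rho P\le\pi\}. \tag{12}$$

**Proof.** For the first statement, use Proposition 9, and Theorem 10(b) with the flow $(0,0,\pi)$.

The flows for $\pi$ form a convex set. They satisfy $a,h\le\pi$ and $c\le\pi\otimes P$, so any sequence of them has a setwise convergent subsequence, whose limit is again a flow for $\pi$. Thus the set of rates is compact and convex, and some flow maximises $u+v$. Proposition 9 shows that no strategy does better. The waiting frequency of a flow is $|h|$, which gives the criterion for it to vanish.

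The upper bound in (12) follows from (4). For the lower bound, given $\rho$, use the flow $(\rho/2,\ 0,\ \pi-\rho/2-\rho P/2)$. ∎

So the tails of $\pi$ have no bearing on whether it can be achieved, but they do limit how often the user can move. Under a mild tail condition, the stages of BACKFLOW can be dispensed with at an arbitrarily small cost in efficiency.

**Theorem 12.** *Suppose $x_0\in C$ and $\pi(C)=1$, and that some measure $\rho\sim\pi$ satisfies $\rho\le\pi$ and $\rho P\le\pi$. Then every achievable pair of rates is a limit of pairs $(u,v)$ for which a single time-homogeneous rule achieves $(\pi,u,v)$ almost surely, with $\|\mathcal L(X_n)-\pi\|\to0$.*

**Proof.** Apply Lemma 5 with $\mu=\pi$ and $s=d\rho/d\pi$. Then $\pi R\le\rho P\le\pi$, so $\pi/2\le\psi\le\pi$ and $s\psi\le\rho$. Hence

$$h^\circ=3\pi-\big((s\psi)P+s\psi-\bar c^{\,\circ}\big)$$

lies between $\pi$ and $3\pi$. Therefore $F^\circ=\frac13(s\psi,c^\circ,h^\circ)$ is a connected flow for $\pi$, whose first component is equivalent to $\pi$. For any flow $F$ for $\pi$ and any $0<\epsilon\le1$, the flow $(1-\epsilon)F+\epsilon F^\circ$ is then also a connected flow for $\pi$. Apply the Remark after Proposition 4, and let $\epsilon\to0$. ∎

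**Remarks.**

1. For an irreducible chain on a countable space, with $\pi>0$ everywhere, the condition of Theorem 12 says exactly that $M_x=\sup_yP(x,y)/\pi(y)$ is finite for each $x$. Necessity is clear, and for sufficiency we take $\rho(x)=\pi(x)/M_x$. On a finite space this is automatic. There, the optimal flow is found by a linear program with two variables per state and one per possible transition.

2. The argument for Theorem 7 of Feuerverger and Rosenthal (2002) needs the Metropolis-Hastings chain to be irreducible. This is stronger than irreducibility of $P$: on a directed 3-cycle with a positive target, that chain rejects every proposal. Theorems 10 and 12 cover such one-way links.

3. Consider the reflecting walk on $\{1,2,3\}$, with $P(1,2)=P(3,2)=1$ and $P(2,1)=P(2,3)=\frac12$. Let $\pi=(\frac13,\frac23-\epsilon,\epsilon)$ with $0<\epsilon<\frac1{12}$. BACKMET needs $k\ge2$ and a distribution $t$ with $\pi=(1-\frac1k)t+\frac1k tP$. The second coordinate forces $t(2)\ge\frac1{12}$, and the third then forces $\epsilon\ge1/(24k)$. So BACKMET moves at most a fraction $2/k\le48\epsilon$ of the time. The flow for $\pi$ with $a=\frac13\delta_1$ and $c=0$ moves two thirds of the time.

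4. Let $P(x,\cdot)=N(x,1)$ and $\pi=N(0,\sigma^2)$. Theorem 10(c) achieves $\pi$ for every $\sigma>0$. If $\sigma>1$, then Theorem 12 applies, with $\rho=\sqrt{1-\sigma^{-2}}\;N(0,\sigma^2-1)$. If $\sigma\le1$, then $\pi$ has bounded density with respect to $N(0,1)$. For $0\ne\rho\le\pi$, the corresponding density of $\rho P$ is $\int e^{xy-x^2/2}\rho(dx)$, which tends to infinity in at least one direction of $y$. So $\kappa=0$ in (12). These targets are thus achievable, but not by any algorithm with a positive forward rate, and in particular not by BACKMET.

5. Parts (a) and (b) of Theorem 10 can give different answers. Suppose $x_0$ leads to two absorbing states, and $\pi$ is uniform on those two. The rates $(1,0)$ are achievable in mean. But $C=\{x_0\}$, so the almost surely achievable rates are exactly those with $0\le u=v\le\frac12$.

## 8. Summary and Open Questions.

We have shown that reachability is the only obstacle to achieving a limiting distribution with the back button. The possible rates of movement are described by flows. For irreducible chains, BACKFLOW realises every flow, so the ability to go back more than one step gives no gain in long-run efficiency.

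Two questions are left open. First, the almost surely achievable *rates* are not completely determined when $P$ has no densities and $\pi(C)<1$. Theorem 10 then gives inner and outer bounds, and the inner bound can be strict. For example, let $x_0$ jump to a uniform point of a circle, on which $P$ acts as an irrational rotation, and let $\pi$ be uniform on the circle. Always going forward achieves $(\pi,1,0)$ by the ergodic theorem, although $C=\{x_0\}$.

Second, the schedule (6) depends on the mixing of the individual stages, and we have proved no rate of convergence. It would be interesting to obtain one under quantitative assumptions on $P$ and $\pi$.

## REFERENCES

Altman, E. and Shwartz, A. (1991), Markov decision problems and state-action frequencies. SIAM J. Control Optim. **29**, 786–809.

Azarmehr, A., Behnezhad, S., Ghafari, A., and Sudan, M. (2026), Markov chains with rewinding. arXiv:2602.16028.

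Bierkens, J. (2016), Non-reversible Metropolis-Hastings. Statistics and Computing **26**, 1213–1228.

Brázdil, T., Brožek, V., Chatterjee, K., Forejt, V., and Kučera, A. (2014), Markov decision processes with multiple long-run average objectives. Logical Methods in Computer Science **10(1)**. arXiv:1104.3489.

Fagin, R., Karlin, A.R., Kleinberg, J., Raghavan, P., Rajagopalan, S., Rubinfeld, R., Sudan, M., and Tomkins, A. (2001), Random walks with "back buttons". Ann. Appl. Probab. **11**, 810–862.

Feuerverger, A. and Rosenthal, J.S. (2002), Strategies for using the back button when browsing the Web. Manuscript, University of Toronto.

Feuerverger, A. and Rosenthal, J.S. (2004), Achieving limiting distributions for Markov chains using back buttons. Statistics and Computing **14**, 131–141.

Krass, D. and Vrieze, O.J. (2002), Achieving target state-action frequencies in multichain average-reward Markov decision processes. Math. Oper. Res. **27**, 545–566.

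Mannor, S. and Tsitsiklis, J.N. (2005), On the empirical state-action frequencies in Markov decision processes under general policies. Math. Oper. Res. **30**, 545–561.

Roberts, G.O. and Rosenthal, J.S. (2004), General state space Markov chains and MCMC algorithms. Probability Surveys **1**, 20–71.

Tierney, L. (1998), A note on Metropolis-Hastings kernels for general state spaces. Ann. Appl. Probab. **8**, 1–9.
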